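# A Short Proof of the Ranking of Relaxations for the Capacitated Plant Location Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cornuéjols, Sridharan and Thizy showed that 41 Lagrangian and linear programming relaxations of the Capacitated Plant Location Problem yield only seven bounds besides the optimum, and they determined all the inequalities among these bounds. We give a shorter proof of their full theorem, in the usual setting of feasible instances with positive demands. One convexity lemma reduces most of the relaxations to two linear programs. Two instances with three facilities each then settle every question of strictness and incomparability. The same lemma also classifies the bounds obtained by variable splitting. (Keywords: plant location; Lagrangian duality; convex hull.)

## 1. Introduction

A firm must decide which facilities to open and how to divide its clients' demand among them. Let $d_i>0$ be the demand of client $i$. Let $s_j\ge 0$ and $f_j$ be the capacity and fixed cost of facility $j=1,\dots,n$, and let $c_{ij}$ be the cost of supplying all of $d_i$ from $j$. The Capacitated Plant Location Problem (CPLP) is

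$$Z=\min\ \sum_i\sum_j c_{ij}x_{ij}+\sum_j f_jy_j$$

subject to

(D) $\quad\sum_j x_{ij}=1$ for all $i$,

(C) $\quad\sum_i d_ix_{ij}\le s_jy_j$ for all $j$,

(N) $\quad 0\le x_{ij}\le 1,\ \ 0\le y_j\le 1$ for all $i,j$,

(I) $\quad y_j$ integer for all $j$.

We assume throughout that the problem is feasible, that is, $\sum_j s_j\ge\sum_i d_i$. Two redundant constraints are added to the formulation:

(B) $\quad x_{ij}\le y_j$ for all $i,j$,

(T) $\quad\sum_j s_jy_j\ge\sum_i d_i$.

In a relaxation, each constraint is *kept*, *dualized* or *dropped*. As in Cornuéjols, Sridharan and Thizy [2], the resulting bound is written as $Z$ with the dualized constraints as subscripts and the dropped ones as superscripts. Multipliers are always chosen optimally. The following 41 relaxations are considered.

- There are 36 that keep (N) and (I), keep or dualize each of (D) and (C), and treat each of (B) and (T) in any of the three ways. They include $Z_D^T$ (Geoffrion and McBride [5]), $Z_D$ (Nauss [9]) and $Z_C$ (Van Roy [11]).
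- Four are linear programs: $Z^I$, $Z^{TI}$, $Z^{BI}$ and $Z^{TBI}$.
- The last is $Z'_D$ (Christofides and Beasley [1]). It is $Z_D$ with (T) replaced by the constraint (T′) $\sum_j y_j\ge K$, where $K$ is the least number of facilities whose capacities cover the total demand.

Theorem 1 of [2] ranks these relaxations completely. (Our references to [2] are to its report version.) The proof there derives six chains of equalities from a series of polyhedral identities, the central one by an extreme point argument. It then evaluates four instances, using linear programming optima, explicit multipliers, a subgradient argument and a total unimodularity result. For algebraic proofs of the equalities, [2] refers to Sridharan's thesis [10], which we have not seen.

The proof below classifies the relaxations by the constraints they keep, so that all the equalities are obtained together. It uses two instances, the least possible number, and none of the tools just listed. The only outside result it needs is the standard primal form of a Lagrangian dual, which [2] also uses.

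Several ingredients come from [2]: observations (a) and (b) below, the second instance, and the two devices in Lemma 1, namely separating $x$ from $y$ and rescaling the variables of each facility. The same structure underlies the integer linearization principle (Geoffrion and McBride [5], Guignard [6]) and the quasi-separability of Frangioni, Gendron and Gorgone [3]. Our contributions are the organization of the argument, the first instance, and the remark that the second instance also separates $Z_C^B$ from $Z^I$.

Section 2 proves the theorem and then, as a supplement, treats variable splitting. Section 3 concludes.

## 2. Relative Strength of the Bounds

Consider a relaxation that keeps (I). A *subproblem point* is a point $(x,y)$ satisfying all the kept constraints. A point is *admissible* if it is a convex combination of subproblem points and satisfies the dualized constraints. We use the following theorem of Geoffrion [4], which is linear programming duality over the convex hull of the subproblem points.

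> The Lagrangian dual bound equals the least cost of an admissible point.

In particular, a bound cannot decrease when a dualized or dropped constraint is kept instead. We also make two observations.

**(a)** Summing (C) over $j$ and using (D) gives (T). Every admissible point satisfies (D) and (C), so dualizing (T) has the same effect as dropping it.

**(b)** Since $d_i>0$, the constraints (C), (N) and (I) imply (B). So whenever (C) and (I) are kept, we may regard (B) as kept too.

**Theorem 1** (Cornuéjols, Sridharan and Thizy [2]). *Every feasible instance with positive demands satisfies*

$$
\begin{gathered}
Z^{BI}\le Z^I\le Z'_D\le Z_D\le Z_C\le Z,\\
Z^{BI}\le Z_C^B\le Z_D,\qquad Z^I\le Z_C^T\le Z_C .
\end{gathered}\tag{2.1}
$$

*Each of these inequalities is strict on some instance. An inequality between two of these eight values holds on all instances only if it follows from (2.1) by transitivity. Moreover,*

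(2.2) $\quad Z=Z_B=Z^B=Z_T=Z^T=Z_{TB}=Z_T^B=Z_B^T=Z^{TB}$,

(2.3) $\quad Z_D=Z_{DC}=Z_{BD}=Z_{BC}=Z_{BDC}=Z_D^B$,

(2.4) $\quad Z_C^B=Z_{DC}^B$,

(2.5) $\quad Z_C^T=Z_{TC}$,

(2.6) $\quad Z^I=Z^{TI}=Z_{TD}=Z_D^T=Z_{TDC}=Z_{DC}^T=Z_{BTC}=Z_{BC}^T$

$\qquad\qquad =Z_{BTDC}=Z_{BDC}^T=Z_{TD}^B=Z_D^{BT}=Z_{BTD}=Z_{BD}^T$,

(2.7) $\quad Z^{BI}=Z^{TBI}=Z_{TC}^B=Z_C^{TB}=Z_{TDC}^B=Z_{DC}^{TB}$.

**Proof:** Let $Y_0=\{0,1\}^n$. Let $Y'$ and $Y_T$ be its subsets defined by (T′) and (T), so that $Y_0\supseteq Y'\supseteq Y_T$. For each of these sets $Y$, define a weak and a strong linear program:

$$
\begin{aligned}
W(Y)&=\min\{cx+fy:\ \text{(D), (C), (N)},\ y\in\operatorname{conv}Y\},\\
S(Y)&=\min\{cx+fy:\ \text{(D), (C), (N), (B)},\ y\in\operatorname{conv}Y\}.
\end{aligned}
$$

By (a), $Z^{BI}=Z^{TBI}=W(Y_0)$ and $Z^I=Z^{TI}=S(Y_0)$.

Take any of the other 37 relaxations. Put $Y=Y_T$ if it keeps (T), $Y=Y'$ if it keeps (T′), and $Y=Y_0$ otherwise. By (b), the constraints it keeps among (D), (C), (B) form one of six sets:

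$$DCB,\qquad DB,\qquad BC,\quad B,\quad D,\quad \emptyset .$$

With $DCB$ the subproblem is CPLP itself, which gives (2.2). With $DB$ the bound is $Z_C$, $Z_{TC}$ or $Z_C^T$, and (a) gives (2.5).

In the other four cases, Lemma 1 below shows that convexifying the subproblem just replaces $y\in Y$ by $y\in\operatorname{conv}Y$. Hence the bound is $W(Y)$ if (C) is dualized and (B) is dropped, and it is $S(Y)$ otherwise. This proves (2.3), (2.4), (2.6) and (2.7), with common values $S(Y_T)$, $W(Y_T)$, $S(Y_0)$ and $W(Y_0)$ respectively. It also gives $Z'_D=S(Y')$.

Inclusion of feasible sets now yields all of (2.1):

$$
\begin{gathered}
W(Y_0)\le S(Y_0)\le S(Y')\le S(Y_T),\qquad W(Y_0)\le W(Y_T)\le S(Y_T),\\
Z^I=Z_{DC}^T\le Z_C^T\le Z_C\le Z,\qquad Z_D=Z_{DC}\le Z_C .
\end{gathered}
$$

Finally, Lemma 2 below gives two instances with the values in Table I.

**Table I.** The column of a bound gives its value on Instance 1, and its row gives its value on Instance 2.

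| | 14/3 | 5 | 11/2 | 6 |
|:-:|:-:|:-:|:-:|:-:|
| **2** | $Z_C^T$ | | $Z_C$ | $Z$ |
| **3/2** | $Z^I$ | $Z'_D$ | $Z_D$ | |
| **1** | $Z^{BI}$ | | $Z_C^B$ | |

The nine inequalities in (2.1) are exactly the steps from an entry to the next entry on its right or above it. So each is strict on one of the two instances. If $U\le V$ holds on all instances, then $V$ lies neither below nor to the left of $U$. In the table, every such $V$ can be reached from $U$ by these steps, so the inequality follows from (2.1). □

**Lemma 1.** *Let $Y\subseteq\{0,1\}^n$, and let $A$ be one of the constraint sets $\emptyset$, $D$, $B$, $BC$. Then*

$$\operatorname{conv}\{(x,y):\ A,\ \text{(N)},\ y\in Y\}=\{(x,y):\ A,\ \text{(N)},\ y\in\operatorname{conv}Y\}.$$

**Proof:** The right side is convex, so it contains the left side. Conversely, take $(x,y)$ in the right side and write $y$ as a convex combination $\sum_k\lambda_ky^k$, with $y^k\in Y$ and $\lambda_k>0$. We need points $(x^k,y^k)$ that satisfy $A$ and (N), with $\sum_k\lambda_kx^k=x$.

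If $A$ is $\emptyset$ or $D$, it does not involve $y$, and we take $x^k=x$.

If $A$ is $B$ or $BC$, take $x^k_{ij}=x_{ij}\,y^k_j/y_j$ when $y_j>0$. When $y_j=0$, all the $x_{ij}$ and $y_j^k$ vanish, and we take $x^k_{ij}=0$. Then $\sum_k\lambda_kx^k=x$. Passing from $(x,y)$ to $(x^k,y^k)$ multiplies the variables of each facility by a nonnegative number. Each inequality of (B) and (C) is homogeneous in the variables of one facility, so $A$ is preserved. Finally, $0\le x^k_{ij}\le y^k_j\le1$ gives (N). □

**Lemma 2.** *There are two instances on which the eight bounds take the values in Table I.*

**Proof:** By (2.1), the entries in each row and each column form a chain. So it suffices to bound the first member of each chain from below and the last from above.

*Instance 1.* There is one client, whose index we omit, and

$$d=4,\qquad s=(3,2,1),\qquad f=(4,2,1),\qquad c=(0,0,4).$$

Here $K=2$, and $Y_T$ consists of the 0,1 vectors with $y_1=1$ and $y_2+y_3\ge1$. Constraints (D) and (C) imply

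$$3y_1+2y_2+4x_3\ge4. \tag{2.8}$$

So the cost $4y_1+2y_2+y_3+4x_3$ is at least $4+y_1+y_3$. We write points as $(x;y)$.

- $Z^{BI}=Z^I=Z_C^T=14/3$. From (T) and $y_2\le1$ we get $y_1+y_3\ge 2/3$. The point
$$\tfrac23\left(\tfrac34,\tfrac14,0;\,1,1,0\right)+\tfrac13\left(0,1,0;\,0,1,0\right)=\left(\tfrac12,\tfrac12,0;\,\tfrac23,1,0\right)$$
is admissible for $Z_C^T$ and costs $14/3$.

- $Z'_D=5$. From (T′) and $y_2\le 1$ we get $y_1+y_3\ge1$. Opening facility 3 in the second term above gives a point of cost 5 that is feasible for $S(Y')$.

- $Z_C^B=Z_D=Z_C=11/2$. If $y\in\operatorname{conv}Y_T$, then $y_1=1$, and (2.8) reads $y_2+2x_3\ge\frac12$. The cost is therefore at least $4+(y_2+y_3)+(y_2+2x_3)\ge 11/2$. The point
$$\tfrac12\left(\tfrac12,\tfrac12,0;\,1,1,0\right)+\tfrac12\left(1,0,0;\,1,0,1\right)=\left(\tfrac34,\tfrac14,0;\,1,\tfrac12,\tfrac12\right)$$
is admissible for $Z_C$ and costs $11/2$.

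- $Z=6$. A feasible solution has $y_1=1$. Either $y_2=1$, or else $y_3=1$ and $4x_3\ge1$ by (2.8). In both cases it costs at least 6, which is the cost of the feasible solution $(\frac34,\frac14,0;\,1,1,0)$.

*Instance 2* (from [2]). There are three clients and three facilities, with $d_i=1$, $s_j=3$, $f_j=1$, $c_{ii}=1$, and $c_{ij}=0$ for $i\ne j$. The cost is $\sum_i x_{ii}+\sum_j y_j$. The set $Y_T$ consists of all nonzero 0,1 vectors, so its convex hull contains $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac12,\frac12)$. Let $\bar x_{ii}=0$ and $\bar x_{ij}=\frac12$ for $i\neq j$.

- $Z^{BI}=Z_C^B=1$. Constraint (T) gives $\sum_j y_j\ge1$. The point $(\bar x;\frac13,\frac13,\frac13)$ is feasible for $W(Y_T)$ and costs 1.

- $Z^I=Z'_D=Z_D=3/2$. Constraints (D) and (B) give $x_{ii}+\sum_{j\ne i}y_j\ge1$. Summing over $i$ shows that twice the cost is at least 3. The point $(\bar x;\frac12,\frac12,\frac12)$ is feasible for $S(Y_T)$ and costs $3/2$.

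- $Z_C^T=Z_C=Z=2$. A subproblem point of $Z_C^T$ either opens at least two facilities, or opens a single facility $j$ and has $x_{jj}=1$. So it costs at least 2. Opening one facility gives a feasible solution of CPLP of cost 2. □

This completes the proof of Theorem 1.

Lemma 1 also applies to variable splitting. Let $S_1$ and $S_2$ be disjoint sets of constraints chosen from (D), (C), (B), (T). Form one subproblem from $S_1$ and another from $S_2$, and add all the remaining constraints, including (N) and (I), to both. The bound $Z(S_1,S_2)$ is the least cost of a point in the convex hulls of both subproblems (Guignard and Kim [7]). If one subproblem contains both (D) and (C), the bound is $Z$. Nine other splits remain.

**Theorem 2.** *Every feasible instance with positive demands satisfies*

(2.9) $\quad Z(C,D)=Z(C,DB)=Z(C,DT)=Z(C,DBT)=Z_C$,

(2.10) $\quad Z(D,BC)=Z(D,TBC)=Z(TD,BC)=Z_D$,

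(2.11) $\quad \max\{Z_D,Z_C^T\}\le Z(D,TC)=Z(BD,TC)\le Z_C$.

*The last inequality is strict on some instance.*

The equalities are due to [2]. The report also asserts $Z(D,TC)=Z_C$, which the example below refutes. We recall that the form (2.11) appears in later accounts, such as Klose and Drexl [8], and we claim no priority for it.

**Proof:** By (b) and Lemma 1, the hull of the subproblem containing (C) is described by (B), (C) and (N), together with $y\in\operatorname{conv}Y_T$ if that subproblem contains (T). Now consider the subproblem containing (D).

If it contains (B) and (T), its hull already satisfies all these conditions except possibly (C). The intersection is then the admissible set of $Z_C$, which proves (2.9).

If it does not contain (B), Lemma 1 applies to it as well. At least one subproblem contains (T), so the intersection is the feasible set of $S(Y_T)$. This proves (2.10).

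If it contains (B) but not (T), the intersection consists of the points that are admissible for $Z_C^T$ and have $y\in\operatorname{conv}Y_T$. These points are feasible for $S(Y_T)$, and they include all points admissible for $Z_C$. This proves (2.11).

For strictness, take one client with $d=3$, $s=(2,2,3)$, $f=(1,1,1)$ and $c=(0,0,1)$. A subproblem point of $Z_C$ opens either at least two facilities or facility 3 alone, so $Z_C\ge2$. The point $(\frac13,\frac13,\frac13;\frac12,\frac12,\frac12)$ satisfies (C). It is the average of $(\frac13,\frac13,\frac13;1,1,1)$ and the three points $(e_j;e_j)$, where $e_j$ is the $j$th unit vector. So it is admissible for $Z_C^T$. Its $y$ is the midpoint of $(1,1,0)$ and $(0,0,1)$, both of which lie in $Y_T$. Hence $Z(D,TC)\le 11/6<Z_C$. □

## 3. Conclusion

The ranking of [2] has a simple explanation. Unless a subproblem keeps (D) together with a constraint linking $x$ to $y$, convexification acts on $y$ alone, and the bound is $W(Y)$ or $S(Y)$. The only other values are $Z_C^T$, $Z_C$ and $Z$. An inequality between two of the 41 bounds holds on all feasible instances with positive demands if and only if it holds on the two instances of Lemma 2. No single instance has this property, because $Z_D$ and $Z_C^T$ are incomparable.

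## References

[1] N. Christofides and J. E. Beasley, "Extensions to a Lagrangean Relaxation Approach for the Capacitated Warehouse Location Problem", *European Journal of Operational Research* 12 (1983), 19–28.

[2] G. Cornuéjols, R. Sridharan and J.-M. Thizy, "A Comparison of Heuristics and Relaxations for the Capacitated Plant Location Problem", *European Journal of Operational Research* 50 (1991), 280–297. Report version: Graduate School of Industrial Administration, Carnegie Mellon University (1988).

[3] A. Frangioni, B. Gendron and E. Gorgone, "Quasi-Separable Dantzig-Wolfe Reformulations for Network Design", in *Combinatorial Optimization (ISCO 2020)*, Springer (2020).

[4] A. M. Geoffrion, "Lagrangean Relaxation for Integer Programming", *Mathematical Programming Study* 2 (1974), 82–114.

[5] A. M. Geoffrion and R. McBride, "Lagrangean Relaxation Applied to Capacitated Facility Location Problems", *AIIE Transactions* 10 (1978), 40–47.

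[6] M. Guignard, "Lagrangean Relaxation", *TOP* 11 (2003), 151–200.

[7] M. Guignard and S. Kim, "Lagrangean Decomposition: A Model Yielding Stronger Lagrangean Bounds", *Mathematical Programming* 39 (1987), 215–228.

[8] A. Klose and A. Drexl, "Facility Location Models for Distribution System Design", *European Journal of Operational Research* 162 (2005), 4–29.

[9] R. M. Nauss, "An Improved Algorithm for the Capacitated Facility Location Problem", *Journal of the Operational Research Society* 29 (1978), 1195–1201.

[10] R. Sridharan, "The Capacitated Plant Location Problem and Extensions", Ph.D. dissertation, Carnegie Mellon University (1986).

[11] T. J. Van Roy, "A Cross Decomposition Algorithm for Capacitated Facility Location", *Operations Research* 34 (1986), 145–163.
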